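# THE OVERSHOOT OF NEWTON'S METHOD UNDER SMALE'S HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let Newton's method start at a point where Smale's invariant satisfies $\alpha\le 3-2\sqrt2$, and let $c_n$ be the infimum of the quotient of the $n$-th error by the length of the $n$-th step. The known estimates give $\liminf c_n\ge 2\sqrt2-2=0.828\ldots$. We prove that $c_n$ tends to $0.935\ldots$ on every complex uniformly smooth space, in particular on every complex Hilbert space. On such spaces the zero lies, up to $O(2^{-n/4})$ times the step length, in a plane region bounded by two logarithmic spirals, and this region cannot be reduced. On real $L_p$ with $1<p<\infty$ and $p\ne2$, the limit of $c_n$ is $1$. On $\ell_1$ we find $c_n$ for every $n$, and the limit is $2\sqrt2-2$.

**Key Words:** Newton's method, Smale's hypothesis, lower error estimate, uniformly smooth space

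## 1. Introduction

We say that a Newton step "overshoots" when it is longer than the distance to the zero $\zeta$ that it is meant to reach, that is, when

$$\frac{\|\zeta-x_n\|}{\|x_{n+1}-x_n\|}\tag{1}$$

is less than one. Bounds on (1) tell us how well the step, which is known, measures the error, which is not. Da Cruz Neto and Ferreira [3] obtained such bounds from Smale's data at one point [13], by proving $Q$-quadratic convergence and applying a lemma of Ostrowski [10]. Their Theorem 5, read as the bound on (1) that this lemma provides, places (1) between $0.905$ and $1.154$ when $n\ge2$ and $\alpha\le\alpha_0=(13-3\sqrt{17})/4$.

The best estimates that we know of come from the majorant theory of Wang [15]; see also Ferreira and Svaiter [5]. They hold for $\alpha\le\alpha_*=3-2\sqrt2$, beyond which Newton's method can fail. The majorant function attains the upper bound for (1) and, asymptotically, the quadratic constant of [3]. It never overshoots, so it does not test the lower bound.

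For a fixed $\alpha<\alpha_*$ the quotient (1) tends to $1$, but not uniformly in $\alpha$. Over the whole range, the known lower bound tends to $2\sqrt2-2$. This is also the constant of Gragg and Tapia [6] under Kantorovich's hypothesis; see also Potra and Pták [11]. In that setting one can force an overshoot by reversing the sign of the second derivative beyond $x_n$. An analytic map cannot be altered in this way.

We show that under Smale's hypothesis the best constant depends on the space $E$. Let $c_n(E)$ be the infimum of (1) over all analytic maps on $E\neq\{0\}$ and starting points with $0<\alpha\le\alpha_*$ and $x_{n+1}\ne x_n$. Then

$$\lim_{n\to\infty}c_n(E)=\begin{cases}2\sqrt2-2=0.8284\ldots,& E=\ell_1,\text{ real or complex},\\[2pt] \min\limits_{0\le\theta\le\pi}|1+\exp(-\theta+i\theta)|=0.9350\ldots,& E\text{ complex and uniformly smooth},\\[2pt] 1,& E\text{ a real }L_p,\ 1<p<\infty,\ p\ne2.\end{cases}$$

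The second case includes $\mathbb C^N$ with its Hermitian norm, the usual setting of Smale's theory. The last two cases follow from a description of the position of $\zeta$ (Theorems 1 and 2). The first follows from an example that is extremal among all Banach spaces for each $n$ and $\alpha$ (Theorem 3). This example also gives the best constants in the estimate of [3] (Theorem 4). We do not determine the limit for real Hilbert spaces of dimension at least two.

## 2. Auxiliary Results

Let $E\ne\{0\}$ and $F$ be Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$. Let $f$ be an $F$-valued map, analytic near $x_0\in E$, with $Df(x_0)$ invertible. With the usual norm on multilinear maps, put

$$\beta=\|Df(x_0)^{-1}f(x_0)\|,\qquad \gamma=\sup_{k\ge2}\left\|\frac{Df(x_0)^{-1}D^kf(x_0)}{k!}\right\|^{1/(k-1)},\qquad \alpha(f,x_0)=\beta\gamma .$$

We call $f$ *admissible* if $0<\alpha(f,x_0)\le\alpha_*$, and we identify $f$ with its Taylor series on $\|x-x_0\|<1/\gamma$. For the Newton sequence $x_{n+1}=x_n-Df(x_n)^{-1}f(x_n)$ and its limit $\zeta$, write

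$$d_n=x_{n+1}-x_n,\qquad e_n=\zeta-x_n .$$

Replacing $f$ by $\gamma Df(x_0)^{-1}f(x_0+x/\gamma)$ multiplies all $d_n$ and $e_n$ by $\gamma$. It is therefore enough to study *normalized* maps, for which $x_0=0$ and

$$f(x)=x-b-g(x),\qquad g(x)=\sum_{k\ge2}A_kx^k,\qquad \|b\|\le\alpha_*,\quad\|A_k\|\le1,\tag{2}$$

with $A_k$ symmetric and $k$-linear.

Fix $\alpha\in(0,\alpha_*]$ and define

$$G(t)=\frac{t^2}{1-t},\qquad h(t)=\alpha-t+G(t),\qquad \psi(t)=2t^2-4t+1,$$

$$R(t,s)=G(t+s)-G(t)-G'(t)s=\frac{s^2}{(1-t)^2(1-t-s)}.$$

The Newton sequence $\{t_n\}$ of $h$ starting at $t_0=0$ increases to the least root $\tau$ of $h$. Put $\sigma_n=t_{n+1}-t_n$ and $\varepsilon_n=\tau-t_n$. Then $|h'(t_n)|=1-G'(t_n)=\psi(t_n)/(1-t_n)^2>0$, and

$$R(t_n,\sigma_n)=h(t_{n+1})=|h'(t_{n+1})|\,\sigma_{n+1},\qquad R(t_n,\varepsilon_n)=|h'(t_n)|\,\varepsilon_{n+1}.\tag{3}$$

In this notation, the known lower bound for (1) mentioned in the Introduction is $2/(1+\sqrt{1+4\sigma_n\varepsilon_{n+1}/\varepsilon_n^2})$.

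The next lemma is the standard majorant principle [15]. We include its proof because we shall need the identities in it.

**Lemma 1.** *Let $f$ be normalized with $\|b\|\le\alpha$. The Newton sequence is well defined and converges to the only zero $\zeta$ of $f$ with $\|\zeta\|\le\tau$. With $\omega_n=\|d_n\|/\sigma_n$, we have*

$$\|x_n\|\le t_n,\qquad \|f(x_n)\|\le h(t_n),\qquad \|Df(x_n)^{-1}\|\le\frac1{|h'(t_n)|},$$

$$\omega_{n+1}\le\omega_n^2\le1,\qquad \|e_n\|\le\omega_n\varepsilon_n .$$

**Proof.** If $\|x\|\le t<1$, then $\|D^jg(x)\|\le G^{(j)}(t)$ for all $j$. Hence

$$\|g(x+v)-g(x)-Dg(x)v\|\le R(t,\|v\|)\qquad\text{for }\|v\|<1-t,\tag{4}$$

and $\|Df(x)^{-1}\|\le1/(1-G'(t))$ whenever $G'(t)<1$. The definition of the iteration gives

$$Df(x_{n+1})d_{n+1}=-f(x_{n+1})=g(x_{n+1})-g(x_n)-Dg(x_n)d_n.\tag{5}$$

We have $\omega_0\le1$, and $R(t,\omega s)\le\omega^2R(t,s)$ for $0\le\omega\le1$. So (3)–(5) give the first four estimates by induction. Thus $x_n$ converges to a zero $\zeta$, and $\|e_n\|\le\sum_{j\ge n}\omega_j\sigma_j\le\omega_n\varepsilon_n$.

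Every zero $y$ of $f$ satisfies

$$Df(x_n)(y-x_{n+1})=g(y)-g(x_n)-Dg(x_n)(y-x_n).\tag{6}$$

If $\|y\|\le\tau$, then (3), (4) and (6) give $\|y-x_n\|\le\varepsilon_n$ by induction, so $y=\zeta$. $\square$

The choice $\alpha=\alpha_*$ serves for all normalized maps. In this case

$$\tau=1-1/\sqrt2,\qquad G'(\tau)=1,\qquad h(t)=\frac{2(\tau-t)^2}{1-t},$$

and one Newton step gives

$$\frac{\varepsilon_n}{\varepsilon_{n+1}}=2+\sqrt2\,\varepsilon_n,\qquad \sigma_n=(1+\sqrt2\,\varepsilon_n)\,\varepsilon_{n+1}.\tag{7}$$

Hence $1/\varepsilon_n=2^n(2+2\sqrt2)-\sqrt2$, so $\varepsilon_n$ and $\sigma_n$ lie between positive multiples of $2^{-n}$. Also $\varepsilon_{n+1}\le\sigma_n$ and $\sigma_{n+1}\le\sigma_n/2$. By Lemma 1,

$$\|e_{n+1}\|\le\omega_n\|d_n\|\le\|d_n\|,\qquad \|d_{n+1}\|\le\tfrac12\|d_n\|.\tag{8}$$

Since $h'(\tau)=0$ and $h''$ is increasing, we also have

$$|h'(t_n)|\ge\varepsilon_nh''(t_n)\ge2\varepsilon_n.\tag{9}$$

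Recall that $E$ is *uniformly smooth* if

$$\rho_E(t)=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+ty\|+\|x-ty\|\big)-1=o(t)\qquad\text{as }t\to0^+ .$$

Hilbert spaces and $L_p$ spaces with $1<p<\infty$ are uniformly smooth. We allow arbitrary measures, so $\ell_p$ and $\ell_p^N$ are $L_p$ spaces. We shall use two facts about real $L_p$ spaces with $1<p<\infty$:

- An ultrapower of an $L_p$ space is isometric to an $L_p$ space (see Heinrich [7]).
- The range of a projection of norm one on an $L_p$ space is isometric to an $L_p$ space (Tzafriri [14], Bernau and Lacey [1]).

## 3. The Best Lower Estimates

We first locate the zero in spaces of the following two kinds, and then construct the extremal examples.

**(A)** $E$ is a complex uniformly smooth space.

**(B)** $E$ is a real $L_p$ space with $1<p<\infty$ and $p\ne2$.

Up to the end of the proof of Theorem 2 we use the majorant with $\alpha=\alpha_*$. The constants $C$, and those implied by $O(\cdot)$, do not depend on $f$ or on the iteration indices.

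The first lemma says that $Df(\zeta)$ cannot be nearly singular on a whole plane. It is modelled on the rigidity of normed algebras that are smooth at the unit; compare [2], [12]. The last step in case (B), that an operator with numerical radius zero vanishes, is known [9].

**Lemma 2.** *Let $E$ satisfy (A) or (B). There is $\delta>0$ such that, for every normalized $f$, each two-dimensional subspace of $E$ contains a unit vector $v$ with $\|Df(\zeta)v\|\ge\delta$. In case (A), $\delta$ depends only on $\rho_E$.*

**Proof.** Write $\zeta=ru$ with $\|u\|=1$ and $0\le r\le\tau$. Let $T_k=A_k(u,\dots,u,\cdot)$. Then

$$Dg(\zeta)=\sum_{k\ge2}kr^{k-1}T_k,\qquad \|T_k\|\le1,\qquad \sum_{k\ge2}k\tau^{k-1}=1.\tag{10}$$

Choose a linear functional $u^*$ with $\|u^*\|=u^*(u)=1$. Each two-dimensional subspace contains a unit vector $v$ with $u^*(v)=0$. For such a vector $\|u-zv\|\ge1$, and therefore

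$$\|u+zv\|\le1+2\rho_E(|z|)\qquad\text{for all }z\in\mathbb K.\tag{11}$$

*Case (A).* The polynomial $z\mapsto A_k(u+zv)^k$ has derivative $kT_kv$ at $0$. Cauchy's estimate on the circle $|z|=4/k$ gives

$$\|T_kv\|\le\tfrac14\big(1+2\rho_E(4/k)\big)^k .$$

The right side tends to $1/4$. Fix $k\geq 2$ for which it is at most $1/2$. By (10), $\|Dg(\zeta)v\|\le1-k\tau^{k-1}/2$, so we may take $\delta=k\tau^{k-1}/2$.

*Case (B).* Suppose the assertion is false. Then there are normalized maps $f_\nu$, with zeros $\zeta_\nu=r_\nu u_\nu$, and two-dimensional subspaces on which the norm of $Df_\nu(\zeta_\nu)$ tends to $0$. By (10), $r_\nu\to\tau$.

Let $X$ be the ultrapower of $E$ along a free ultrafilter on the indices $\nu$. The data induce on $X$ a unit vector $u$, a vector $b$ with $\|b\|\le\alpha_*$, symmetric $k$-linear maps $A_k$ of norm at most one, and a two-dimensional subspace $V_0$. The series involved converge uniformly in $\nu$. Hence, with $T_k$ defined as before,

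$$\tau u=b+\sum_{k\ge2}\tau^kA_ku^k,\qquad v=\sum_{k\ge2}k\tau^{k-1}T_kv\quad\text{for }v\in V_0 .$$

Since $\alpha_*+\sum_{k\ge2}\tau^k=\tau$, these identities express $u$, and each unit vector of $V_0$, as convex combinations of points of the unit ball. The $L_p$ space $X$ is strictly convex. Therefore $V=\ker(I-T_2)$ contains both $u$ and $V_0$.

As $X$ is reflexive, the mean ergodic theorem gives a projection $P$ of norm one from $X$ onto $V$. We may thus identify $V$ with a real $L_p$ space. Since $\dim V\ge2$, there is a unit vector $v\in V$ satisfying (11), with $\rho_X$ in place of $\rho_E$.

Define $M:V\to V$ by $My=PA_2(v,y)$. Then $Mu=v\ne0$. For $y\in V$ and real $t\to0$,

$$\|y+tMy\|=\|PA_2(u+tv,y)\|\le(1+o(|t|))\,\|y\| .$$

Differentiating at $t=0$, we get

$$\int J(y)\,My=0\quad\text{for all }y\in V,\qquad\text{where }J(y)=|y|^{p-1}\operatorname{sgn}y.\tag{12}$$

If $y$ and $w$ have disjoint supports, (12) applied to $y+tw$ gives

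$$t\int J(y)\,Mw+t^{p-1}\int J(w)\,My=0\qquad\text{for all }t>0.$$

Since $p\ne2$, both integrals vanish. Taking $w=1_{\{y=0\}}My$ shows that $My$ vanishes where $y$ does. Moreover, for each measurable set $S$,

$$\int_SJ(y)\,My=\int J(1_Sy)\,M(1_Sy)+\int J(1_Sy)\,M(1_{S^c}y)=0 .$$

So $My$ also vanishes where $y$ does not. Thus $M=0$, which contradicts $Mu\ne0$. $\square$

For a scalar quadratic polynomial, each Newton step squares the quotient $e_{n+1}/d_n$. Lemma 2 lets us recover this classical rule approximately.

**Lemma 3.** *Let $E$ satisfy (A) or (B), and let $f$ be normalized. For every $m\ge0$ there is $q\in\mathbb K$ with $|q|\le1$ such that*

$$\|e_{m+j+1}-q^{2^j}d_{m+j}\|\le C\,4^{-m}\qquad\text{for all }j\ge0,\tag{13}$$

*where $C$ depends only on the constant $\delta$ of Lemma 2.*

**Proof.** By Taylor's formula and Lemma 1,

$$Df(\zeta)e_m=-f(x_m)+O(\|e_m\|^2)=O(4^{-m}).$$

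Hence $Df(\zeta)$ maps both $e_{m+1}$ and $d_m=e_m-e_{m+1}$ to vectors of norm $O(4^{-m})$.

We first treat $j=0$. If $d_m$ and $e_{m+1}$ are linearly dependent, (8) gives $e_{m+1}=qd_m$ with $|q|\le1$. Otherwise choose $q_0$ so that $w=e_{m+1}-q_0d_m$ has least norm. Then $0<\|w\|\le\|e_{m+1}\|\le\|d_m\|$, so $|q_0|\le2$.

A unit vector $sd_m+tw$ has $|t|\le1/\|w\|$, by minimality, and hence $|s|\le2/\|d_m\|\le2/\|w\|$. Lemma 2 now gives $\delta\le C4^{-m}/\|w\|$, that is, $\|w\|=O(4^{-m})$. Put $q=q_0/\max(1,|q_0|)$. Since $(|q_0|-1)\|d_m\|\le\|w\|$, we have $\|e_{m+1}-qd_m\|\le2\|w\|$. This proves (13) for $j=0$.

For $n\ge m$, consider the symmetric bilinear map $B=\frac12Df(x_{n+1})^{-1}D^2g(x_{n+1})$. By (9),

$$\|B\|\le\frac1{2\varepsilon_{n+1}},\qquad \|Df(x_{n+1})^{-1}\|=O(2^n).$$

Since $\|D^3g\|\le G'''(\tau)$ on the ball of radius $\tau$, identities (5) and (6) give

$$d_{n+1}=B(d_n,d_n)+O(4^{-n}),\qquad e_{n+2}=B(e_{n+1},e_{n+1})+O(4^{-n}).$$

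For $|z|\le1$ it follows that

$$e_{n+2}-z^2d_{n+1}=B(e_{n+1}-zd_n,\ e_{n+1}+zd_n)+O(4^{-n}).$$

Now $\|e_{n+1}+zd_n\|\le\varepsilon_{n+1}+\sigma_n=\varepsilon_n$, so (7) yields

$$\|e_{n+2}-z^2d_{n+1}\|\le(1+\varepsilon_n)\,\|e_{n+1}-zd_n\|+C4^{-n}.$$

Apply this with $z=q^{2^{n-m}}$ for $n=m,m+1,\dots$. Since $\prod(1+\varepsilon_n)<\infty$, we obtain (13). $\square$

Define $\Omega_{\mathbb R}=[0,1]$ and

$$\Omega_{\mathbb C}=\{0\}\cup\{\exp(-a-i\theta):\ a\geq 0,\ -a\le\theta\le a\}.$$

This is the closed heart-shaped region bounded by the two spiral arcs $\exp(-\theta\pm i\theta)$, $0\le\theta\le\pi$.

**Theorem 1.** *Let $E$ satisfy (A) or (B). There is a constant $C=C(E)$ such that, for every admissible $f$ and every $n\ge0$, some $z\in\Omega_{\mathbb K}$ satisfies*

$$\|\zeta-x_{n+1}-z\,(x_{n+1}-x_n)\|\le C\,2^{-n/4}\,\|x_{n+1}-x_n\|.\tag{14}$$

*A single constant serves for all complex Hilbert spaces.*

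**Proof.** We may assume that $f$ is normalized. By (8), the choice $z=0$ works if $\omega_n\le2^{-n/4}$. After enlarging $C$, it also works for all $n$ below any fixed bound. So let $n$ be large and $\omega_n>2^{-n/4}$.

Put $j=\lfloor n/7\rfloor\ge1$ and $m=n-j\ge 6n/7$, and take $q$ from Lemma 3. Since $1/\|d_n\|=O(2^{5n/4})$, we have

$$\|e_{n+1}-q^{2^j}d_n\|\le C\,2^{-12n/7+5n/4}\|d_n\|\le C\,2^{-n/4}\|d_n\|.$$

It remains to show that $q^{2^j}$ is within $C2^{-n/4}$ of $\Omega_{\mathbb K}$. In the real case $q^{2^j}\in[0,1]$, and we are done. In the complex case we may assume $|q|^{2^j}>2^{-n/4}$, because $0\in\Omega_{\mathbb C}$. Then

$$q=\pm\exp(-a-i\theta),\qquad 0\le a\le n2^{-j},\qquad|\theta|\le\pi/2 .$$

For large $n$ we have $|q|\ge1/2$ and $\omega_m\ge\omega_n^{2^{-j}}\ge1/2$. In particular $1/\|d_m\|=O(2^m)$.

The first two instances of (13), together with $e_{m+1}=d_{m+1}+e_{m+2}$, give

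$$q\,d_m=(1+q^2)\,d_{m+1}+O(4^{-m}).$$

By (8), $\|d_{m+1}\|\le\|d_m\|/2$. Therefore

$$|\cosh(a+i\theta)|=\frac{|1+q^2|}{2|q|}\ge1-C2^{-m}.$$

Since $|\cosh(a+i\theta)|^2=1+\sinh^2a-\sin^2\theta$, we get $|\sin\theta|\le\sinh a+C2^{-m/2}$. The right side is uniformly small for large $n$, so

$$|\theta|\le a+C(a^3+2^{-m/2}).$$

Let $\theta'$ be the point of $[-a,a]$ nearest to $\theta$, and put $z=\exp(-2^j(a+i\theta'))\in\Omega_{\mathbb C}$. Then

$$|q^{2^j}-z|\le2^j|\theta-\theta'|\le C\big(n^34^{-j}+2^{j-m/2}\big)\le Cn^32^{-2n/7}\le C2^{-n/4}.$$

This proves (14). The constants depend only on $\delta$. Every Hilbert space has $\rho_E(t)\le t^2/2$, which gives the last assertion. $\square$

**Theorem 2.** *Let $E$ satisfy (A) or (B). No smaller closed set can replace $\Omega_{\mathbb K}$ in Theorem 1, even if $C2^{-n/4}$ is replaced by another sequence tending to zero. Moreover, $c_n(E)\to1$ in case (B), while in case (A)*

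$$c_n(E)\to\kappa=\min_{0\le\theta\le\pi}|1+\exp(-\theta+i\theta)|=0.9350\ldots$$

**Proof.** Fix $W\in\mathbb K$ with $|\operatorname{Im}W|<\operatorname{Re}W$, and put $z=\exp(-W)$. Such points $z$ are dense in $\Omega_{\mathbb K}$. For each large $n$ we construct an admissible map for which $d_n\ne0$ and $e_n=(1+z+o(1))d_n$.

Let $b$ be the solution near $\alpha_*$ of

$$b+1/b=4+2\cosh(2^{-n}W).\tag{15}$$

Since $\alpha_*+1/\alpha_*=6$ and $1/\alpha_*-\alpha_*=4\sqrt2$, we have, for our fixed $W$,

$$b=\alpha_*\Big(1-\frac{4^{-n}W^2}{4\sqrt2}+o(4^{-n})\Big).$$

As $\operatorname{Re}(W^2)>0$, it follows that $|b|<\alpha_*$ for large $n$. So the scalar map $\varphi(x)=x-b-G(x)$, which has $\gamma=1$ at $x_0=0$, is admissible.

Its Newton sequence has a closed form, familiar for real $b$ (see [8]). The zeros $\zeta_1,\zeta_2$ of $\varphi$ solve $2x^2-(1+b)x+b=0$, and both tend to $\tau$ as $n\to\infty$. By (6),

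$$\varphi'(x_j)(\zeta_i-x_{j+1})=\frac{(\zeta_i-x_j)^2}{(1-x_j)^2(1-\zeta_i)},\qquad i=1,2.$$

Hence the numbers

$$Q_j=\eta\,\frac{\zeta_1-x_j}{\zeta_2-x_j},\qquad\text{where }\eta=\frac{1-\zeta_2}{1-\zeta_1},$$

satisfy $Q_{j+1}=Q_j^2$.

The numbers $\xi_i=\zeta_i/(1-\zeta_i)$ are the roots of $\xi^2-(1-b)\xi+b=0$, and $Q_0=\xi_1/\xi_2$. Thus $Q_0+1/Q_0=b+1/b-4$. By (15), we can label the zeros so that $Q_0=\exp(-2^{-n}W)$. Then $\zeta=\zeta_1\ne\zeta_2$, $Q_n=z$, and $e_j=(\zeta_2-\zeta_1)Q_j/(\eta-Q_j)$. Since $\eta\to1$,

$$\frac{e_{n+1}}{e_n}=\frac{z(\eta-z)}{\eta-z^2}\to\frac z{1+z},\qquad\text{so}\qquad\frac{e_n}{d_n}\to1+z .$$

To carry the example into $E$, take $u\in E$ and $u^*\in E^*$ with $\|u\|=\|u^*\|=u^*(u)=1$, and put $f(x)=x-bu-G(u^*(x))u$. This map has $\alpha(f,0)=|b|$, and its Newton iterates are $x_ju$. The first assertion follows, and so does the inequality

$$\limsup_{n\to\infty} c_n(E)\le\min_{z\in\Omega_{\mathbb K}}|1+z|.$$

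Theorem 1 gives $c_n(E)\ge\min_{z\in\Omega_{\mathbb K}}|1+z|-C2^{-n/4}$. The minimum is $1$ in the real case. In the complex case $-1\notin\Omega_{\mathbb C}$, so the minimum is attained on the boundary and equals $\kappa$. The minimizing value $\theta=2.419\ldots$ is the root in $[0,\pi]$ of $\cos\theta+\sin\theta+\exp(-\theta)=0$. $\square$

The condition $p\ne2$ in (B) is needed. The complex map $\varphi$ is also admissible as a map of the Euclidean plane. Composing its nonlinear part with an orthogonal projection gives $\limsup c_n(E)\le\kappa<1$ for every real Hilbert space of dimension at least two.

We now drop all assumptions on $E$ and return to a general $\alpha\in(0,\alpha_*]$. Put

$$a_n=\frac{\sigma_n}{1-t_n},\qquad \lambda_n=\frac2{1+a_n+\sqrt{(1-a_n)^2+4a_n/\psi(t_n)}}.$$

In the next theorem the upper bound is Wang's [15], and the lower bound follows by the usual argument of [6], [11]. The new point is that an analytic map attains the lower bound. The construction was suggested by the link between Newton iterates and Strahler numbers of trees, found by Esparza, Kiefer and Luttenberger; see [4].

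**Theorem 3.** *Let $0<\alpha\le\alpha_*$ and $n\ge0$. On any Banach space, every admissible $f$ with $\alpha(f,x_0)\le\alpha$ satisfies*

$$\lambda_n\,\|x_{n+1}-x_n\|\le\|\zeta-x_n\|\le\frac{\varepsilon_n}{\sigma_n}\,\|x_{n+1}-x_n\|.\tag{16}$$

*The upper bound is attained by $h$. The lower bound is attained, with $x_{n+1}\neq x_n$, by a map on real or complex $\ell_1^{n+1}$. In particular, $c_n(\ell_1)$ is the value of $\lambda_n$ at $\alpha=\alpha_*$, and $c_n(\ell_1)\to2\sqrt2-2$.*

**Proof.** Normalize $f$. The upper bound is in Lemma 1, and it is an equality for $h$. Put

$$\Phi(s)=\frac{R(t_n,s)}{|h'(t_n)|}=\frac{s^2}{\psi(t_n)(1-t_n-s)}.$$

By (4) and (6), $\|d_n\|-\|e_n\|\le\|e_{n+1}\|\le\Phi(\|e_n\|)$. Since $\lambda_n<1$, we may suppose that $d_n\ne0$ and $\lambda=\|e_n\|/\|d_n\|<1$. As $\|d_n\|\le\sigma_n$, we get

$$1-\lambda\le\frac{\Phi(\lambda\|d_n\|)}{\|d_n\|}\le\frac{\Phi(\lambda\sigma_n)}{\sigma_n}=\frac{a_n\lambda^2}{\psi(t_n)(1-a_n\lambda)}.$$

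The first member decreases with $\lambda$ and the last increases. They are equal at $\lambda=\lambda_n$, which proves (16).

For the example, let $v_0,\dots,v_n$ be the unit basis of $\ell_1^{n+1}$, and set $v_{n+1}=-v_n$. For $k\ge2$ and indices $i_1,\dots,i_k\in\{0,\dots,n\}$ with maximum $j$, define

$$A_k(v_{i_1},\dots,v_{i_k})=\begin{cases}v_j&\text{if }j\text{ occurs exactly once},\\ v_{j+1}&\text{if }j\text{ occurs more than once}.\end{cases}$$

These maps are symmetric. They have norm one, because on $\ell_1^{n+1}$ the norm of a multilinear map is attained on basis vectors. Define $f$ by (2) with $b=\alpha v_0$, so that $\alpha(f,0)=\alpha$.

For $0\le j\le n$ let $y_j=\sum_{i<j}\sigma_iv_i$. Its coordinates add up to $t_j$, so multilinearity gives

$$A_k(y_j+sv_j)^k=A_ky_j^k+kt_j^{k-1}s\,v_j+\big((t_j+s)^k-t_j^k-kt_j^{k-1}s\big)v_{j+1}.$$

Summing over $k$, we obtain for $|s|<1-t_j$

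$$f(y_j+sv_j)=f(y_j)+|h'(t_j)|\,s\,v_j-R(t_j,s)\,v_{j+1}.\tag{17}$$

In particular $Df(y_j)v_j=|h'(t_j)|v_j$. From (3) and (17) it follows by induction that

$$x_j=y_j,\qquad f(x_j)=-h(t_j)v_j,\qquad d_j=\sigma_jv_j\qquad\text{for }0\le j\le n.$$

Since $v_{n+1}=-v_n$, the case $j=n$ of (17) becomes

$$f(x_n+sv_n)=|h'(t_n)|\,\big(s+\Phi(s)-\sigma_n\big)\,v_n .$$

So $x_n+\lambda_n\sigma_nv_n$ is a zero of $f$. Its norm is less than $\tau$, so it equals $\zeta$ by Lemma 1. Thus $e_n=\lambda_nd_n$.

Composing $g$ with a coordinate projection carries the example into $\ell_1$. For $\alpha=\alpha_*$, (7) gives $a_n\to0$ and $a_n/\psi(t_n)\to1/4$. Hence $\lambda_n\to2/(1+\sqrt2)=2\sqrt2-2$. $\square$

As a consequence, we obtain the optimal form of the error estimate in [3].

**Theorem 4.** *Over all Banach spaces, all admissible $f$ with $\alpha(f,x_0)\le\alpha_0$, and all $n\ge2$ with $x_{n+1}\ne x_n$, the least and greatest values of (1) are*

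$$\lambda_2=0.9506\ldots\qquad\text{and}\qquad\varepsilon_2/\sigma_2=1.0615\ldots,$$

*both computed at $\alpha=\alpha_0$.*

**Proof.** At $\alpha=\alpha_0$ we have $\tau=(5-\sqrt{17})/4$, $t_2=0.2076433\ldots$ and $\sigma_2=0.0109084\ldots$. Theorem 3 gives the stated extreme values for $n=2$. For $n\ge3$, (4) and (6) give

$$\|e_{n+1}\|\le\frac{\varepsilon_3}{\psi(\tau)(1-\tau)}\,\|e_n\|\le0.004\,\|e_n\|.$$

Since $d_n=e_n-e_{n+1}$, the quotient (1) then lies in $[0.99,1.01]$. $\square$

## References

[1] S.J. Bernau, H.E. Lacey, The range of a contractive projection on an $L_p$-space, *Pacific J. Math.*, **53** (1974), 21–41.

[2] H.F. Bohnenblust, S. Karlin, Geometrical properties of the unit sphere of Banach algebras, *Ann. of Math.*, **62** (1955), 217–229.

[3] J.X. da Cruz Neto, O.P. Ferreira, Q-quadratic convergence on Newton's method from data at one point, *Int. J. Appl. Math.* (2000).

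[4] J. Esparza, M. Luttenberger, M. Schlund, A brief history of Strahler numbers, In: *Language and Automata Theory and Applications (LATA 2014)*, Springer (2014).

[5] O.P. Ferreira, B.F. Svaiter, Kantorovich's majorants principle for Newton's method, *Comput. Optim. Appl.*, **42** (2009), 213–229.

[6] W.B. Gragg, R.A. Tapia, Optimal error bounds for the Newton–Kantorovich theorem, *SIAM J. Numer. Anal.*, **11** (1974), 10–13.

[7] S. Heinrich, Ultraproducts in Banach space theory, *J. Reine Angew. Math.*, **313** (1980), 72–104.

[8] G. Malajovich, Newton iteration, conditioning and zero counting, arXiv:1211.2120 (2012).

[9] M. Martín, J. Merí, M. Popov, On the numerical index of real $L_p(\mu)$-spaces, *Israel J. Math.*, **184** (2011), 183–192.

[10] A.M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces*, Academic Press, New York (1973).

[11] F.A. Potra, V. Pták, Sharp error bounds for Newton's process, *Numer. Math.*, **34** (1980), 63–72.

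[12] A. Rodríguez Palacios, Non-associative normed algebras spanned by hermitian elements, *Proc. London Math. Soc.*, **47** (1983), 258–274.

[13] S. Smale, Newton's method estimates from data at one point, In: *The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics*, Springer, New York (1986), 185–196.

[14] L. Tzafriri, Remarks on contractive projections in $L_p$-spaces, *Israel J. Math.*, **7** (1969), 9–15.

[15] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.*, **68** (1999), 169–186.
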